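# Random minibatch subgradient algorithms with functional constraints sampled without replacement

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider convex problems with $m$ non-smooth functional constraints, solved by alternating one subgradient step for the objective with $N$ consecutive Polyak steps on randomly chosen constraints. For independent draws and linearly regular constraints with condition number $\kappa\ge N$, the minibatch is known to improve the convergence estimates by a factor of order $N$. We determine what happens when the constraints are drawn without replacement. The gain is always at least of order $\min\{N,\sqrt\kappa,m^{2/3}\}$, and for $\kappa\ge16m$ this expression is sharp up to logarithmic factors. In particular, random reshuffling can make Polyak's method slower than independent sampling by a factor of nearly $\sqrt m$, over any prescribed number of passes. The same loss occurs in the suboptimality and infeasibility of the averaged iterates for strongly convex objectives. We then prove that bounding the denominator of the Polyak step from below restores the full factor $N$, with no smoothness assumption and no projections onto the individual constraints.

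## 1 Introduction

Convex models in learning, control and signal recovery often have so many constraints that only a few can be examined at a time. Random feasibility methods [2, 3] draw a constraint and, if it is violated, take Polyak's subgradient step [4] on it. Nedić and Necoara [1] asked when it pays to draw a minibatch of $N$ constraints. For parallel updates they found that the answer depends on a geometric parameter $L_N$. For sequential updates they concluded that minibatching always helps, because each of the $N$ steps contracts the expected squared distance to the feasible set by the same factor.

The sampling assumption in [1] expressly admits draws without replacement, the natural choice when the constraints are stored in a list. The sequential analysis, however, applies the regularity inequality after conditioning on the current inner iterate. This is justified for independent draws. Without replacement, the inner iterate may violate only constraints that have already been drawn, and then the rest of the minibatch does nothing. This paper determines how much can be lost in this way and how to prevent the loss.

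*Contributions.* Let $m$ be the number of constraints and $\kappa$ their condition number (Assumption 2), and put
$$N_\star=\min\{\sqrt\kappa,\;m^{2/3}\}.$$

1. A minibatch of $N$ Polyak steps without replacement has the guarantee of order $\min\{N,N_\star\}$ independent steps (Theorem 1).
2. Both thresholds in $N_\star$ are real. For every $\kappa\ge16m$ there are problems on which each complete reshuffled pass is worth only $N_\star$ independent steps, up to logarithms (Theorem 2). Hence the explicit estimate behind [1, Theorem 3] fails by a polynomial factor for sampling without replacement.
3. If the subgradient norm in Polyak's step is replaced by its upper bound, the minibatch has the guarantee of order $\min\{N,\kappa\}$ independent steps, for every $N\le m$ (Theorem 3).

Subgradient steps can be discontinuous in the current point, so we cannot compare trajectories of nearby permutations. Instead, we apply the regularity inequality at the *mean* of the inner iterate. By convexity, the violation there is controlled by the violation of the next sampled constraint, plus a small multiple of the standard deviation of the iterate.

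*Related works.* The closest work is [1], whose outer iteration, stepsizes and averaging we keep. The minibatch methods in [5, 6, 7] evaluate all sampled constraints at one point, so the dependence studied here does not arise. The recent work [8] combines sequential Polyak steps with adaptive objective stepsizes and random sample sizes. The deterministic theory of cyclic subgradient projections [9, 10] covers every ordering, but gives no gain from randomization.

Random orderings have been analyzed for linear systems [11, 12] and smooth finite sums [13, 14]. These results do not cover non-smooth constraints, whose squared violations are still non-smooth. For non-smooth sums with prescribed stepsizes, Koren, Livni, Mansour and Sherman [15] showed that sampling without replacement can be harmful; see also [16]. Those results concern sublinear rates for function values, whereas the feasibility phase studied here converges linearly and chooses its own stepsizes.

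Our lower bound borrows from [15] the idea of recording past samples in the iterate. It also uses the classical fact that many small projections rotate a vector with little loss of norm (see, e.g., [17]). Polyak steps with a safeguarded denominator appear in [18]; what is new here is their effect on sampling without replacement.

*Notation.* Norms are Euclidean unless indicated. We write $\Pi_Y$ for the projection onto $Y$, $\operatorname{dist}(x,X)$ for the distance to $X$, and $a^+=\max\{a,0\}$. The letter $C$ denotes positive absolute constants, which may change from line to line.

*Outline.* Section 2 analyzes the sequential algorithm, and Section 3 constructs matching examples. Section 4 treats the safeguarded step, and Section 5 extends its analysis to arbitrary dependent minibatches.

### 1.1 Problem formulation

For $m\ge2$ and convex functions $f,g_1,\dots,g_m:\mathbb R^n\to\mathbb R$, consider
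$$\text{minimize } f(x)\quad\text{subject to}\quad x\in X=\{x\in Y: g_j(x)\le0,\ j=1,\dots,m\}.\tag{1}$$

**Assumption 1.**

(a) The set $Y$ is closed and convex, and $X\neq\emptyset$.

(b) On $Y$, the function $f$ is $\mu$-strongly convex and its subgradients have norm at most $M_f$.

(c) On $Y$, the subgradients of every $g_j$ have norm at most $M_g$.

Let $x^*$ and $f^*$ be the solution and the optimal value. Part (b) implies $\operatorname{diam}Y\le2M_f/\mu$. It is not needed for statements about the feasibility steps alone.

## 2 Sequential random minibatch algorithm without replacement

> **Algorithm (sequential case, without replacement).** Choose $x_0\in Y$, $1\le N\le m$, $\beta\in(0,2)$ and $\nu\in[0,M_g]$. Let $\alpha_k=\frac4{\mu(k+1)}$. For $k\ge1$:
>
> 1. Set $v_k=\Pi_Y[x_{k-1}-\alpha_{k-1}s_f(x_{k-1})]$, where $s_f(x_{k-1})\in\partial f(x_{k-1})$.
> 2. Independently of the past, draw $\omega_1,\dots,\omega_N$ uniformly without replacement from $\{1,\dots,m\}$.
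> 3. Set $z_0=v_k$ and, for $0\le i<N$,
> $$z_{i+1}=\Pi_Y\Big[z_i-\beta\,\frac{g^+_{\omega_{i+1}}(z_i)}{\nu_i^2}\,d_i\Big],\qquad d_i\in\partial g_{\omega_{i+1}}(z_i),\quad \nu_i=\max\{\|d_i\|,\nu\}.\tag{2}$$
> 4. Set $x_k=z_N$.

If the sampled constraint holds, there is no move and we put $\nu_i=M_g$. Otherwise $d_i\ne0$, because $X\ne\emptyset$. Subgradients are selected by any deterministic rule. The choice $\nu=0$ is Polyak's step and gives the sequential algorithm of [1]. As there, the output is
$$\hat x_t=\frac{\sum_{k=1}^t(k+1)^2x_k}{\sum_{k=1}^t(k+1)^2}.$$

Each $\omega_i$ is uniformly distributed, so the regularity assumption of [1] takes the following form.

**Assumption 2.** With $H(y)=\big(\frac1m\sum_{j=1}^mg_j^+(y)^2\big)^{1/2}$, there is $c>0$ such that $\operatorname{dist}^2(y,X)\le cH(y)^2$ for all $y\in Y$.

We write
$$\kappa=cM_g^2,\qquad q=\beta(2-\beta)/\kappa .$$
Since $g_j^+(y)\le M_g\operatorname{dist}(y,X)$, we may take $\kappa\ge1$. If some point of $Y$ violates exactly one constraint, the same inequality gives $\kappa\ge m$. Thus $\kappa<m$ is possible only when each constraint is implied by the others.

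For independent draws one has $\mathsf E[\operatorname{dist}^2(z_N,X)]\le(1-q)^N\operatorname{dist}^2(z_0,X)$ [1]. This is our benchmark.

### 2.1 Preliminary results

Fix $z_0\in Y$ and take expectations over one minibatch. Define
$$s_i=\frac{g^+_{\omega_{i+1}}(z_i)}{\nu_i},\qquad\sigma_i^2=\mathsf E[s_i^2],\qquad S_\ell=\sum_{i<\ell}\sigma_i^2,$$
$$\bar z_i=\mathsf E[z_i],\qquad V_i=\mathsf E\|z_i-\bar z_i\|^2,\qquad D_i=\mathsf E[\operatorname{dist}^2(z_i,X)].$$

We first record the usual estimate for Polyak's step, allowing an infeasible comparison point.

**Lemma 1.** *We have $g^+_{\omega_{i+1}}(z_i)\le M_gs_i$ and $\|z_{i+1}-z_i\|\le\beta s_i$. For every $y\in Y$,*
$$\|z_{i+1}-y\|^2\le\|z_i-y\|^2-\beta(2-\beta)s_i^2+\frac{2\beta}{\nu_i}\,s_i\,g^+_{\omega_{i+1}}(y).\tag{3}$$
*Consequently, the distance to each point of $X$ is nonincreasing, and under Assumption 2,*
$$D_N\le D_0-\beta(2-\beta)S_\ell\quad(1\le \ell\le N),\qquad D_N\le(1-q)D_0.\tag{4}$$

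*Proof.* The first two bounds follow from $\|d_i\|\le\nu_i\le M_g$. For (3), suppose $s_i>0$, drop the projection, expand the square, and use $\langle d_i,z_i-y\rangle\ge g^+_{\omega_{i+1}}(z_i)-g^+_{\omega_{i+1}}(y)$. Taking $y=\Pi_X[z_i]$ and summing gives the first part of (4). The second follows from $\sigma_0^2\ge H(z_0)^2/M_g^2\ge D_0/\kappa$. ∎

The next lemma replaces independence. It uses only that $z_i$ is a function of the first $i$ draws.

**Lemma 2.** *For $0\le i<N$,*
$$H(\bar z_i)\le M_g\big(\sigma_i+\rho_i\sqrt{V_i}\big),\qquad\text{where}\quad\rho_i^2=\frac{i}{(m-i)(m-1)}.\tag{5}$$

*Proof.* Put $y_j=\mathsf E[z_i\mid\omega_{i+1}=j]-\bar z_i$ and $B^2=\frac1m\sum_j\|y_j\|^2$. Since $\sum_jy_j=0$, we have $\mathsf E\langle y_{\omega_l},y_{\omega_{l'}}\rangle=-B^2/(m-1)$ for $l\ne l'$. Hence
$$\mathsf E\Big\|\sum_{l\le i}y_{\omega_l}\Big\|^2=\frac{i(m-i)}{m-1}B^2 .$$
Also, $\mathsf E[y_{\omega_{i+1}}\mid\omega_1,\dots,\omega_i]=-\frac1{m-i}\sum_{l\le i}y_{\omega_l}$. Conditioning first on $\omega_{i+1}$, and then instead on the earlier draws, gives
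$$B^2=\mathsf E\langle z_i-\bar z_i,y_{\omega_{i+1}}\rangle=-\frac1{m-i}\,\mathsf E\Big\langle z_i-\bar z_i,\sum_{l\le i}y_{\omega_l}\Big\rangle\le\rho_i\sqrt{V_i}\,B.$$
Thus $B\le\rho_i\sqrt{V_i}$.

Both $\bar z_i$ and $\bar z_i+y_j$ lie in $Y$. Lipschitz continuity and Jensen's inequality therefore give
$$g_j^+(\bar z_i)\le g_j^+(\bar z_i+y_j)+M_g\|y_j\|\le M_g\,\mathsf E[s_i\mid\omega_{i+1}=j]+M_g\|y_j\|.$$
Taking the root mean square over $j$ proves (5). ∎

For $i\le m/2$ we have $\rho_i^2\le4i/m^2$, so
$$\sum_{i<\ell}\rho_i^2\le\frac{2\ell^2}{m^2}\qquad\text{whenever }\ell-1\le m/2.\tag{6}$$
The contraction of a minibatch now reduces to a variance bound.

**Lemma 3.** *Let Assumption 2 hold, $1\le\ell\le N$ and $\ell-1\le m/2$. If $V_i\le\Theta S_\ell$ for all $i<\ell$, then*
$$D_N\le\frac{D_0}{1+\gamma},\qquad\gamma=\frac{q\,\ell}{\big(1+\sqrt{2\Theta}\,\ell/m\big)^2+\Theta\ell/\kappa}.\tag{7}$$

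*Proof.* For $i<\ell$, Assumption 2 at $\bar z_i$ and Lemma 2 give
$$D_N\le D_i\le\mathsf E\|z_i-\Pi_X[\bar z_i]\|^2=\operatorname{dist}^2(\bar z_i,X)+V_i\le\kappa\big(\sigma_i+\rho_i\sqrt{V_i}\big)^2+V_i.$$
Summing over $i<\ell$ and using the triangle inequality in $\mathbb R^\ell$ with (6), we obtain
$$\ell D_N\le\kappa S_\ell\big(1+\sqrt{2\Theta}\,\ell/m\big)^2+\ell\,\Theta S_\ell.$$
This says that $\gamma D_N\le\beta(2-\beta)S_\ell$. Now apply (4). ∎

### 2.2 Convergence rates

The following variant of the outer analysis in [1] converts a contraction into rates for problem (1).

**Lemma 4.** *Let Assumption 1 hold. Suppose that $D_N\le D_0/(1+\gamma)$ for every $z_0\in Y$, where $0<\gamma\le1$. Then, for all $t\ge1$,*
$$\mathsf E[\operatorname{dist}(\hat x_t,X)]\le\frac{108M_f}{\mu\gamma t},\qquad\mathsf E|f(\hat x_t)-f^*|\le\frac{228M_f^2}{\mu\gamma t}.\tag{8}$$

*Proof.* Let $r_k=(\mathsf E[\operatorname{dist}^2(x_k,X)])^{1/2}$, so that $r_k\le2M_f/\mu$. Since $\|v_k-x_{k-1}\|\le4M_f/(\mu k)$ and $\sqrt{1+\gamma}\ge1+\gamma/3$,
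$$(1+\gamma/3)\,kr_k\le kr_{k-1}+4M_f/\mu\le(k-1)r_{k-1}+6M_f/\mu.$$
Summation gives $\sum_{k\le t}kr_k\le18tM_f/(\mu\gamma)$.

Next let $A_k=\mathsf E\|v_k-x^*\|^2$ and $F_k=\mathsf E[f(\Pi_X[x_k])]-f^*\ge0$. Strong convexity gives
$$A_{k+1}\le(1-\alpha_k\mu)\,\mathsf E\|x_k-x^*\|^2-2\alpha_k(F_k-M_fr_k)+\alpha_k^2M_f^2.$$
For $k\ge1$ the first term is at most $\frac{k-1}{k+1}A_k$, by Lemma 1. Multiplying by $k(k+1)$ and summing yields
$$\sum_{k\le t}kF_k\le M_f\sum_{k\le t}kr_k+2tM_f^2/\mu.$$

The weight of $x_k$ in $\hat x_t$ is at most $6k/t^2$. Compare $\hat x_t$ with the same average of the points $\Pi_X[x_k]$, which is feasible. By convexity, the two quantities in (8) are at most $6t^{-2}\sum_k kr_k$ and $6t^{-2}\sum_k k(F_k+M_fr_k)$, respectively. ∎

**Theorem 1.** *Let Assumptions 1 and 2 hold. For every $\nu\in[0,M_g]$, and in particular for Polyak's step, the contraction $D_N\le D_0/(1+\gamma)$ and the rates (8) hold with*
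$$\gamma=\frac q{40}\,\min\{N,\sqrt\kappa,m^{2/3}\}.$$

*Proof.* Denote the minimum by $N'$. If $N'\le40$, use the second part of (4). Otherwise take $\ell=\lceil N'/8\rceil\le N'/6$. For $i<\ell$, Lemma 1 gives
$$V_i\le\mathsf E\|z_i-z_0\|^2\le\beta^2\,\mathsf E\Big(\sum_{l<i}s_l\Big)^2\le4\ell S_\ell.\tag{9}$$
Apply Lemma 3 with $\Theta=4\ell$. Since $\ell^3\le m^2/216$ and $\ell^2\le\kappa/36$, the denominator of $\gamma$ in (7) is less than $2$. Lemma 4 gives the rates. ∎

**Remark 1.** If $N/N_\star\to0$, the choice $\ell=N$ in this proof gives $\gamma=(1-o(1))Nq$. Below the threshold, even the leading constant agrees with the benchmark.

## 3 Example of functional constraints for which minibatching saturates

The bound (9) allows all steps to point in one direction that depends on the earlier draws. We now show that convex constraints can produce this behavior. Throughout this section, $\nu=0$, $\beta=1$, $M_g=1$ and $\kappa\ge16m$. We take $N=m$ and call a minibatch a *pass*.

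In the example, a few *primary* constraints provide the regularity. They also record, in auxiliary coordinates, which of them was drawn first in the pass. The other constraints are *helpers*. They read this record and move the iterate, by many short steps, to a place where the only substantial violation is in that first constraint. Shortly before the pass ends, they move it back.

### 3.1 The constraints

Fix a number of passes $K\ge1$. Let $\kappa_0=\kappa/16$ and $N_0=\min\{\sqrt{\kappa_0},m^{2/3}\}$. Let $r=2^L$ be the largest power of two not exceeding $m/N_0$, so that $m^{1/3}/2<r\le\sqrt m$. Put $T=2L+3$, and let $W\ge1$ be an integer chosen later. Until the proof of Theorem 2, assume that
$$r\ge444\,T^2W.\tag{10}$$
Set
$$\eta^2=\frac rm,\qquad\Lambda^2=\frac{\kappa_0}{16mr},\qquad J=\Big\lfloor\frac m{11Tr}\Big\rfloor,\qquad h=\Big\lfloor\frac{m-r}T\Big\rfloor.$$
Since $m/r\ge r$, condition (10) gives $J\ge m/(22Tr)$ and $h\ge m/(2T)$. It also gives
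$$\Gamma:=TW\Big(2\eta^2+\frac5J\Big)\le111\,T^2W\frac rm\le\frac14.$$
If $N_0=\sqrt{\kappa_0}$, then $r/m\le N_0/\kappa_0$. If $N_0=m^{2/3}$, then $r/(m\Lambda^2)\le16N_0/\kappa_0$. In both cases,
$$\varepsilon:=\frac\Gamma{1+\Lambda^2}\le C\,T^2W\,\frac{N_\star}\kappa.\tag{11}$$

*Variables.* A point is $z=(\xi,u,\zeta)$, with $\zeta\in\mathbb R$. Its main part is $\xi=(a,b,w)\in\mathbb R^r\times\mathbb R^r\times\mathbb R$, where $a$ and $b$ are indexed by $0,\dots,r-1$.

The *register* $u$ has one coordinate for each state in
$$\mathcal S=\{1,\dots,Kr\}\times\{0,\dots,r-1\}.$$
There is also an initial state $\varnothing$. We write $e_{\mathsf s}$ for the coordinate vector of $\mathsf s\in\mathcal S$, and $e_\varnothing=0$. For $0\le i<r$, define successors by $\varnothing\cdot i=(1,i)$ and, for $t<Kr$,
$$(t,j)\cdot i=\begin{cases}(t+1,i)&\text{if } r\text{ divides }t,\\(t+1,j)&\text{otherwise.}\end{cases}$$
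Thus $t$ will count the primary draws, and $j$ will be the first primary index of the current pass. The scale $\delta\in(0,1]$ of the register will be chosen last.

*Primary constraints.* For $0\le i<r$, let
$$\lambda_i(\xi)=\frac{a_i+\eta\sum_kb_k}{\sqrt{1+r\eta^2}},\qquad\chi_i(u)=\max\Big\{\delta-u_{(1,i)},\ \max_{\mathsf s=(t,j),\,t<Kr}\frac{\delta+u_{\mathsf s}-u_{\mathsf s\cdot i}}{\sqrt2}\Big\}.$$
The $i$-th primary constraint function is
$$\sqrt{\lambda_i(\xi)^2+\chi_i^+(u)^2}.\tag{12}$$

*Helpers.* There are $T$ types of helpers. Each type $\tau<T$ has a list of disjoint ordered pairs of coordinates:

- Type $\tau\le L$ has the pairs $(b_k,b_{k+2^{\tau-1}})$, for $0\le k<2^{\tau-1}$.
- Type $L+1$ has the pairs $(b_k,a_k)$, for $0\le k<r$.
- Type $T-\tau$, for $1\le\tau\le L+1$, has the pairs of type $\tau$ reversed.

With $\varphi_l=l\pi/(2J)$, define
$$\Phi_\tau(\xi)=\max_{(\xi',\xi'')}\ \max_{1\le l\le J}3^{-l}(\xi'\sin\varphi_l-\xi''\cos\varphi_l)\quad(\tau<T),\qquad\Phi_T(\xi)=\frac{w-\Lambda b_0}{\sqrt{1+\Lambda^2}},$$
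where $(\xi',\xi'')$ runs over the pairs of type $\tau$.

Each type has a window of $W$ consecutive integers:
$$I_\tau=\begin{cases}\{(\tau-1)W+1,\dots,\tau W\},&\tau\le L+1,\\ \{r-(T-\tau+1)W,\dots,r-(T-\tau)W-1\},&\tau\ge L+2.\end{cases}$$
By (10), these are disjoint subsets of $\{1,\dots,r-1\}$, in increasing order.

Type $\tau$ is *enabled* in state $(t,j)$ if $t\bmod r\in I_\tau$, with one restriction. For $\tau\le L$, types $\tau$ and $T-\tau$ also require the binary digit of $2^{\tau-1}$ in $j$ to be $1$. Let $\mathcal E_\tau\subset\mathcal S$ be the nonempty set of states enabling type $\tau$, and put
$$\psi_\tau(u)=\frac\delta2-\sum_{\mathsf s\in\mathcal E_\tau}u_{\mathsf s},\qquad\vartheta=(4Km|\mathcal S|)^{-1/2}.$$
For each $\tau$ we include $h$ copies of the constraint function
$$\tfrac12\max\big\{\vartheta\psi_\tau(u)+\zeta,\ \tfrac14\vartheta\delta\,\Phi_\tau(\xi)\big\}.\tag{13}$$
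The remaining $m-r-Th$ constraint functions are zero. All $m$ functions are convex and $1$-Lipschitz.

*The set $Y$.* Let $u^*_{(t,j)}=t\delta$ and $\Sigma(\xi)=\sum_k(a_k+b_k)$. Define
$$Q=\{z:\xi\ge0,\ u\ge0,\ \zeta=0\},\qquad Y=\{z\in Q:\|\xi\|\le1,\ \|u-u^*\|\le w\le2\Lambda\Sigma(\xi)\}.$$
The set $Y$ is convex and compact. We write $R=\|(a,b)\|$.

**Lemma 5.** *The feasible set is $X=\{(0,u^*,0)\}$, and Assumption 2 holds with $c=\kappa$.*

*Proof.* The point $z^*=(0,u^*,0)$ is feasible, because $\chi_i(u^*)=0$ and $\psi_\tau(u^*)<0$. Since $r\eta^2\le1$,
$$2mH(z)^2\ge\sum_i\big(a_i+\eta\|b\|_1\big)^2\qquad(z\in Y).$$

The sum is at least $\|a\|^2+r\eta^2\|b\|^2\ge r^2R^2/m$. As $r>m/(2N_0)$, this gives $R^2\le8\kappa_0H(z)^2$.

The sum is also at least $(\|a\|_1+r\eta\|b\|_1)^2/r\ge\Sigma^2/(8r)$, because $r^2\eta^2=r^3/m>1/8$. Hence $w^2\le4\Lambda^2\Sigma^2\le4\kappa_0H(z)^2$.

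Therefore $\|z-z^*\|^2\le R^2+2w^2\le\kappa H(z)^2$, which proves both claims. ∎

### 3.2 Preliminary results

We first study iteration (2) with $\Pi_Q$ in place of $\Pi_Y$. We will then check that the relevant iterates lie in $Y$, so that the two projections agree.

**Lemma 6.** *Start in $Q$ with $u=0$, $\|\xi\|\le1$ and state $\mathsf s=\varnothing$. Replace $\mathsf s$ by $\mathsf s\cdot i$ whenever primary constraint $i$ is drawn. During $K$ passes, $\|\xi\|$ does not increase and*
$$u=\delta e_{\mathsf s}+\Delta,\qquad\Delta\ge0,\qquad\|\Delta\|_1\le\delta/8.\tag{14}$$
*Primary constraint $i$ replaces $\xi$ by $(\xi-\lambda_i(\xi)\nabla\lambda_i)^+$. A helper of type $\tau$ leaves $\xi$ unchanged unless it is enabled. If enabled, it applies Polyak's step for $\Phi_\tau$ to $\xi$ and takes the positive part.*

*Proof.* We argue by induction on the steps. Under (14), the affine piece of $\chi_i$ belonging to the current state is positive and is the unique maximizer:

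- If $\mathsf s\ne\varnothing$, its value is at least $15\delta/(8\sqrt2)$, and all other pieces are at most $\delta$.
- If $\mathsf s=\varnothing$, the piece $\delta-u_{(1,i)}$ is at least $7\delta/8$, and all others are at most $9\delta/(8\sqrt2)$.

Thus (12) is differentiable with a unit gradient, and its Polyak step subtracts $(\lambda_i\nabla\lambda_i,\chi_i\nabla\chi_i,0)$. In the register this replaces $\delta e_{\mathsf s}$ by $\delta e_{\mathsf s\cdot i}$. It averages the two corresponding entries of $\Delta$, or sets one entry to zero if $\mathsf s=\varnothing$. So $\Delta$ stays nonnegative and $\|\Delta\|_1$ does not increase.

For an enabled helper, $\psi_\tau(u)<0$, so only the second term in (13) can be positive. Polyak's step is invariant under positive scaling of the function, which gives the stated update.

For a helper that is not enabled, $3\delta/8\le\psi_\tau(u)\le\delta/2$ and $\Phi_\tau(\xi)\le1$. The first term in (13) is then the strict maximum. The step leaves $\xi$ fixed, and $\Pi_Q$ resets $\zeta$ to zero. The register gains a nonnegative vector of $\ell_1$-norm at most $\vartheta^2|\mathcal S|\delta/2=\delta/(8Km)$. There are at most $Km$ such steps, so (14) persists.

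Finally, each change in $\xi$ is a projection onto a linear subspace followed by a projection onto the orthant. Hence $\|\xi\|$ does not increase. ∎

**Lemma 7.** *Let $\tau<T$, and suppose that $(a,b)\ge0$ is supported on one pair $(\xi',\xi'')$ of type $\tau$. Polyak steps for $\Phi_\tau$ preserve this property, and each multiplies $R$ by a factor in $[1-5/J^2,1]$. After at most $J$ consecutive steps, $\xi'=0$ and further steps do nothing.*

*Proof.* If $\xi'=0$, then $\Phi_\tau\le0$. Otherwise write $(\xi',\xi'')=R(\cos\varphi,\sin\varphi)$ with $\varphi_{l-1}\le\varphi<\varphi_l$. The positive pieces of $\Phi_\tau$ have values $3^{-k}R\sin(\varphi_k-\varphi)$, for $k\ge l$. For $l+1\le k<J$ we have $\sin(\varphi_{k+1}-\varphi)\le2\sin(\varphi_k-\varphi)$. Hence only $k=l$ and $k=l+1$ can attain the maximum.

For any choice of subgradient, the step therefore projects the pair onto a line at some angle $\varphi'\in[\varphi_l,\varphi_{\min\{l+1,J\}}]$. It reaches or passes the next grid angle, and multiplies $R$ by $\cos(\varphi'-\varphi)\ge\cos(\pi/J)\ge1-5/J^2$. ∎

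The primary draws divide a pass into *gaps* $0,\dots,r$, where gap $t$ follows exactly $t$ primary draws. Call a pass *good* if, for every $\tau$, some gap with index in $I_\tau$ contains at least $J$ helpers of type $\tau$. This property depends only on the permutation.

**Lemma 8.** *A pass is good with probability at least $1-T2^{-W}$.*

*Proof.* Fix $\tau$ and keep only the $r$ primary constraints and the $h$ helpers of this type. The numbers of helpers in the gaps form a uniformly random composition of $h$ into $r+1$ nonnegative parts, so they are exchangeable. We may therefore replace $I_\tau$ by the first $W$ gaps.

If each of these gaps has fewer than $J$ helpers, then at least $W$ of the first $WJ\le h$ positions are primary. This has probability at most
$$\binom{WJ}W\Big(\frac rh\Big)^W\le\Big(\frac{eJr}h\Big)^W\le\Big(\frac{2e}{11}\Big)^W\le2^{-W}.$$
A union bound over $\tau$ completes the proof. ∎

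Say that $\xi\ge0$ is *at home* if $(a,b)$ is supported on $b_0$ and $\frac34w\le\Lambda b_0\le w$. These points form a convex cone. Let $p$ be the unit vector at home with $w=\Lambda b_0$, and define
$$P(\xi)=\frac{R+\Lambda w}{\sqrt{1+\Lambda^2}}\le\|\xi\|.$$
At home, $P(\xi)=\langle p,\xi\rangle$.

**Lemma 9.** *In the setting of Lemma 6, a good pass that starts at home ends at home. Throughout the pass, $\frac12w\le\Lambda R\le w$, and $P$ is at least $1-\varepsilon$ times its initial value.*

*Proof.* Let $j$ be the first primary index drawn. Consider a primary step $i$ at which $a_i=0$ and $b$ has at most two nonzero entries. It leaves $a$ and $w$ fixed and lowers each $b_k$ by at most $\eta^2\|b\|_1$. So it does not enlarge the support, and it multiplies $R$ by a factor in $[1-2\eta^2,1]$. If $b=0$, it does not change $\xi$.

We follow the windows in order. In each window where a type $\tau<T$ is enabled, the support of $(a,b)$ starts on the first coordinate of one of its pairs and remains within that pair. A gap containing $J$ helpers of this type completes the transfer, by Lemma 7, and later steps in the window do not undo it. Explicitly:

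- After window $\tau\le L$, the support is $b_{j\bmod2^\tau}$.
- After window $L+1$, it is $a_j$, and it stays there until window $L+2$.
- Windows $L+2,\dots,T-1$ reverse these moves and return it to $b_0$.

The only coordinate of $a$ that becomes positive is $a_j$, and constraint $j$ is not drawn again. Thus every primary step is of the kind considered above.

At most $TW$ primary steps occur while $b\ne0$. Each of the at most $TW$ gaps in the windows contains at most $J$ rotation steps that move $\xi$. The relative losses in $R$ over the pass therefore sum to at most $\Gamma\le1/4$.

The only other steps that change $\xi$ are those of type $T$. They project $(b_0,w)$ onto the line $w=\Lambda b_0$ and preserve $P$. At least one enabled helper of this type is drawn. Before the first one, $\frac9{16}w\le\Lambda R\le w$. From then on, $\frac34w\le\Lambda R\le w$, so the pass ends at home.

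Finally, $\Lambda R\le w$ gives $R\le(R+\Lambda w)/(1+\Lambda^2)$. A relative loss in $R$ thus causes a relative loss in $P$ that is smaller by a factor of at least $1+\Lambda^2$. The losses in $P$ sum to at most $\varepsilon$. ∎

### 3.3 Lower bounds

**Theorem 2.** *Let $m\ge2$, $\kappa\ge16m$ and $K\ge1$. Consider the algorithm with $N=m$, $\nu=0$ and $\beta=1$.*

*(a) There are constraints satisfying Assumptions 1(a), 1(c) and 2 with $M_g=1$ and $c=\kappa$, and a point $x_0\in Y\setminus X$, such that the feasibility iteration ($v_k=x_{k-1}$) satisfies*
$$\mathsf E[\operatorname{dist}^2(x_K,X)]\ge\exp\Big(-C\,\frac{KN_\star\ln^3\kappa}{\kappa}\Big)\operatorname{dist}^2(x_0,X).$$

*(b) If $K\ge50$, there is a problem satisfying Assumptions 1 and 2 with $\mu=M_g=1$, $M_f=3$ and $c=\kappa$ such that, for every $x_0\in Y$,*
$$3\,\mathsf E[\operatorname{dist}(\hat x_K,X)]\ \ge\ \mathsf E|f(\hat x_K)-f^*|\ \ge\ \frac1C\min\Big\{1,\frac{\kappa}{KN_\star\ln^3(\kappa K)}\Big\}.$$

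*Proof.* Take $W=\lceil\log_2(2T\kappa)\rceil$ in (a) and $W=\lceil\log_2(2T\kappa K)\rceil$ in (b). Then $T^2W$ is at most $C\ln^3\kappa$ and $C\ln^3(\kappa K)$, respectively. Suppose first that (10) holds.

*Part (a).* Start at $x_0=(p,0,0)$ and suppose all $K$ passes are good. By Lemma 9, the iterates computed with $\Pi_Q$ satisfy
$$w\le2\Lambda R\le2\Lambda\Sigma,\qquad w\ge\frac{\Lambda P}{\sqrt{1+\Lambda^2}}\ge\frac{\Lambda(3/4)^K}{\sqrt{1+\Lambda^2}}.$$
The last bound is independent of $\delta$. By (14), $\|u-u^*\|$ is at most $\delta$ times a quantity independent of $\delta$. For small $\delta$, all these iterates therefore lie in $Y\subset Q$, and they are the iterates of the actual algorithm.

We may also assume $\operatorname{dist}^2(x_0,X)=1+\|u^*\|^2\le1+1/\kappa$. The passes are independent, so Lemmas 8 and 9 give
$$\mathsf E[\operatorname{dist}^2(x_K,X)]\ge\Big(1-\frac1{2\kappa}\Big)^K(1-\varepsilon)^{2K}.$$
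Now use (11) and $\varepsilon\le1/4$.

*Part (b).* Let $f(z)=\frac12\|z-z^\circ\|^2$, where $z^\circ=(p,-K\delta\mathbf 1,0)$. For small $\delta$, its gradient has norm at most $3$ on $Y$. Since $\alpha_3=1$, we have $v_4=\Pi_Y[z^\circ]=(p,0,0)$, whatever happened earlier.

With probability at least $1/2$, passes $4,\dots,K$ are all good. Work on this event. For $5\le k\le K$, the objective step followed by $\Pi_Q$ resets $u$ to zero, because $\alpha_{k-1}K\delta\ge4\delta$. It replaces $\xi$ by $(1-4/k)\xi+(4/k)p$. This point is at home, has norm at most $1$, and has no smaller value of $P$. So Lemmas 6 and 9 apply afresh to each pass, and $\Pi_Y=\Pi_Q$ along the trajectory as in (a).

The value $P_k$ of $P$ at $x_k$ satisfies $P_4\ge3/4$ and
$$P_k\ge(1-\varepsilon)\big((1-4/k)P_{k-1}+4/k\big).\tag{15}$$
Put $\varrho=\frac12\min\{1,1/(\varepsilon K)\}\ge2/K$. If $P_{k-1}\ge\varrho$, then $P_k\ge(1-\varepsilon)(\varrho+2/K)\ge\varrho$. Hence $P_k\ge\varrho$ for $4\le k\le K$.

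A point at home satisfies $\frac34sp\le\xi\le sp$ coordinatewise for some $s\ge0$, so $\|\xi\|^2\le sP\le\frac43P^2$. Since $f^*\ge\frac12$ and $P_k\le1$, for small $\delta$ we obtain
$$f(x_k)-f^*\le-P_k+\tfrac23P_k^2+\tfrac12\|u+K\delta\mathbf 1\|^2\le-\varrho/4\qquad(4\le k\le K).$$
The first three iterates have $f-f^*\le9/2$ and total weight at most $87/K^3$ in $\hat x_K$. For $K\ge50$, convexity gives $f(\hat x_K)-f^*\le-\varrho/8$. With (11), this proves the second inequality in (b). The first holds because $X$ is a single point and $M_f=3$.

*The remaining case.* If (10) fails, then $m\le888\,T^2WN_\star$. Take
$$Y=[0,1]\times\{0\},\qquad g_j(\xi,\zeta)=\kappa^{-1/2}\xi+(1-1/\kappa)^{1/2}\zeta\quad\text{for all }j.\tag{16}$$
Here $X=\{0\}$, $M_g=1$ and $c=\kappa$. Each step multiplies $\xi$ by $1-1/\kappa$. A pass therefore multiplies it by at least $1-\varepsilon$, where $\varepsilon=m/\kappa\le1/16$ obeys the bound in (11). Both arguments above apply with $p=1$, $P=\xi$ and no register. ∎

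**Remark 2.** Let $\nu=0$, $\beta=1$ and $\kappa\ge16m$. For every $N\le m$, the infimum of $\ln(D_0/D_N)$ over all instances and infeasible starting points lies between
$$\frac{\min\{N,\sqrt\kappa,m^{2/3}\}}{C\kappa}\qquad\text{and}\qquad\frac{C\ln^3\kappa\,\min\{N,\sqrt\kappa,m^{2/3}\}}{\kappa}.$$
The lower estimate is Theorem 1. For the upper estimate, use (16) if $N\le N_\star$. Otherwise use Theorem 2(a) with $K=1$ and the monotonicity of the distance within a pass.

**Remark 3.** With independent draws, the expectation in (a) is at most $e^{-Km/\kappa}\operatorname{dist}^2(x_0,X)$. Up to logarithms, reshuffling thus loses a factor $\sqrt m$ when $\kappa$ is of order $m$, and a factor $m^{1/3}$ when $\kappa\ge m^{4/3}$. Likewise, for $K=\kappa=16m$, the estimate behind [1, Theorem 3] would bound the expected infeasibility by $C/m$. Part (b) shows that it can be at least $1/(C\sqrt m\ln^3m)$.

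## 4 Safeguarded random minibatch algorithm

The helpers in Section 3 have very small subgradients. They contribute almost nothing to $H$, yet Polyak's normalization lets them move the iterate a long way. A positive $\nu$ rules this out, and the next theorem shows that there is no other obstruction.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $\nu=M_g/\theta$ with $\theta\ge1$. Then the contraction $D_N\le D_0/(1+\gamma)$ and the rates (8) hold with*
$$\gamma=\frac q{40}\min\Big\{N,\ \frac\kappa\theta,\ \frac m{\sqrt\theta}\Big\}.$$
*In particular, if $\nu=M_g$ and $\kappa\ge m$, then $\gamma=Nq/40$ for every $N\le m$.*

*Proof.* Denote the minimum by $N'$. By (4) we may assume $N'>40$. Take $\ell=\lceil N'/8\rceil\le N'/6$.

Apply (3) at the deterministic point $y=\bar z_i$. Since $\omega_{i+1}$ is uniformly distributed, the Cauchy–Schwarz inequality gives $\mathsf E[s_i\,g^+_{\omega_{i+1}}(\bar z_i)]\le\sigma_iH(\bar z_i)$. By Lemma 2,
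$$V_{i+1}\le\mathsf E\|z_{i+1}-\bar z_i\|^2\le V_i+\frac{2\beta}\nu\sigma_iH(\bar z_i)\le V_i+4\theta\sigma_i\big(\sigma_i+\rho_i\sqrt{V_i}\big).$$
Let $V=\max_{i\le\ell}V_i$. Summing from $V_0=0$ and using (6), we get
$$V\le4\theta S_\ell+4\sqrt2\,\theta\,\frac\ell m\sqrt{S_\ell V}.$$
An inequality $V\le A+B\sqrt V$ implies $V\le2A+B^2$. Since $\theta\ell^2/m^2\le1/36$,
$$V\le8\theta S_\ell+32\theta^2\frac{\ell^2}{m^2}S_\ell\le9\theta S_\ell.$$
Unlike (9), this bound has no factor $\ell$. Lemma 3 applies with $\Theta=9\theta$, and the denominator of $\gamma$ in (7) is at most $(1+1/\sqrt2)^2+3/2<5$. This proves the contraction, and Lemma 4 gives the rates. ∎

For $\nu=M_g$, $\beta=1$ and $\kappa\ge m$, we obtain
$$\mathsf E[\operatorname{dist}(\hat x_t,X)]\le\frac{C\kappa M_f}{\mu Nt},\qquad\mathsf E|f(\hat x_t)-f^*|\le\frac{C\kappa M_f^2}{\mu Nt}.$$
These are the orders obtained with independent sampling. Example (16), on which the safeguard is inactive, shows that the order $N/\kappa$ of the contraction cannot be improved.

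**Remark 4.** Theorem 3 also covers the unmodified Polyak step whenever all subgradients at violated constraints have norm at least $M_g/\theta$. For instance, if $g_j(y)\le-\epsilon$ for some $y\in Y$ and all $j$, convexity allows $\theta=\max\{1,M_g\operatorname{diam}(Y)/\epsilon\}$.

## 5 Extensions

Lemma 2 can be applied inside any minibatch that is shuffled before use. This allows a comparison with the parallel algorithm under the general sampling model of [1], including the fixed partitions used in its experiments.

Let the index set be arbitrary and normalize $M_g=1$. Let $\mathcal B=(j_1,\dots,j_N)$ be a random minibatch with any joint law such that
$$\operatorname{dist}^2(y,X)\le\kappa\,\mathsf E[H_{\mathcal B}(y)^2]\quad(y\in Y),\qquad\text{where}\quad H_{\mathcal B}(y)^2=\frac1N\sum_{l=1}^Ng^+_{j_l}(y)^2.$$
Suppose that, for some $\mathcal L\in(0,1]$, every realization admits subgradients $\tilde d_l\in\partial g^+_{j_l}(z_0)$ with
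$$\Big\|\frac1N\sum_lg^+_{j_l}(z_0)\,\tilde d_l\Big\|^2\le\mathcal L\,H_{\mathcal B}(z_0)^2.\tag{17}$$
For unit subgradients, $\mathcal L$ plays the role of $L_N$ in [1], where the optimally extrapolated parallel step has contraction factor $1-1/(\kappa L_N)$.

**Theorem 4.** *If $\mathcal B$ is processed in uniformly random order by (2) with $\nu=1$, then*
$$\mathsf E[\operatorname{dist}^2(z_N,X)]\le\Big(1-\frac qC\min\{N,1/\mathcal L\}\Big)\operatorname{dist}^2(z_0,X).$$

*Proof.* The case $N=1$ follows from (3). For $N\ge2$, condition on $\mathcal B$ and use the notation of Section 2.1 with $m=N$. Put $H_0=H_{\mathcal B}(z_0)$, which we may assume positive, and
$$\ell=\big\lceil\tfrac12\min\{N,1/\mathcal L\}\big\rceil,\qquad x=\sqrt{S_\ell/\ell}\,\big/H_0.$$

By Cauchy–Schwarz, $H_{\mathcal B}(y)H_0\ge\frac1N\sum_lg_{j_l}^+(z_0)g_{j_l}^+(y)$. The subgradient inequality and (17) then give
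$$H_{\mathcal B}(y)\ge H_0-\sqrt{\mathcal L}\,\|y-z_0\|.$$
For $i<\ell$, summing (3) with $y=z_0$ gives
$$\|\bar z_i-z_0\|^2+V_i=\mathsf E\|z_i-z_0\|^2\le4H_0\sqrt{\ell S_\ell}=4\ell H_0^2x.$$
Also $\ell\rho_i^2\le2$ and $\ell\mathcal L\le1$. Hence Lemma 2 yields
$$H_0\le\sigma_i+2(\rho_i+\sqrt{\mathcal L})H_0\sqrt{\ell x}\le\sigma_i+5H_0\sqrt x.$$
Averaging over $i<\ell$ gives $1\le x+5\sqrt x$, so $x\ge1/36$ and $S_\ell\ge\ell H_0^2/36^2$. Insert this in the first part of (4) and take the expectation over $\mathcal B$. ∎

Thus, when $\mathcal L\ge1/N$, the shuffled and safeguarded sequential method matches the parallel guarantee up to a constant, without knowing $\mathcal L$.

## 6 Conclusions

For sequential Polyak steps on constraints drawn without replacement, and $\kappa\ge16m$, the worst-case gain from a minibatch is $\min\{N,\sqrt\kappa,m^{2/3}\}$ up to logarithms. Random reshuffling can therefore be polynomially slower than independent sampling, both for feasibility and for strongly convex minimization. Replacing the subgradient norm in the step by its upper bound restores the gain $N$ for arbitrary Lipschitz convex constraints.

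The lower bounds are proved for $\beta=1$, and over repeated iterations for $N=m$. The examples depend on the horizon and have subgradient norms of very different sizes; Theorem 3 shows that some such disparity is necessary. The logarithmic factors and the sharp dependence on $\theta$ remain open.
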